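\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\fb}{\mathbf{f}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bOmega}{\boldsymbol{\Omega}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Score}{\operatorname{Score}}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{condition}{\textbf{Condition}}
\newtheorem{remark}{\textbf{Remark}}

\begin{document}

\title{Bounded Information Loss of Upper Confidence Region Sampling for Autocorrelated Data via One Sensor Exchange}
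\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When only $m$ sensors can be read at each time point, a change detection scheme has to learn where the change is. Xu, Xian, Zhang and Liu proposed the scheme AUCRSS for this task. Their main theorem asserts that the non-centrality it collects stays within a constant of an oracle value. We show that this theorem is false as printed, and we give a short, self-contained proof of a corrected version. The corrected version assumes a stable state process, at most $m$ changed sensors, and a change point search that never discards the true change point. In return, it needs neither the two assumptions of the original nor its condition on an initial sampling probability, and the largest deviation over all time has finite moments of every order. The proof compares the selected set with one competitor, obtained by exchanging an unchanged sensor for a changed one. Examples with two sensors show that none of the three added hypotheses can be deleted.
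\end{abstract}

\section{Introduction}
\label{sec:intro}
Many monitored systems have more sensors than can be read at once, and their readings are autocorrelated. After a change, a reading spent on an unaffected sensor contributes no evidence. It is therefore natural to judge an adaptive sampling policy by the evidence it loses against an oracle that knows the affected sensors.

Xu, Xian, Zhang and Liu \cite{xu2024} study this question for their scheme AUCRSS (adaptive upper confidence region with state space model). It combines a Kalman filter, a generalized likelihood ratio test (GLRT) and an optimistic choice of sensors. For a model with decoupled states and a shift $\fb$ present from the start, their main result \cite[Theorem 2]{xu2024} is
\begin{align}
\label{eq:claim}
\fb'\bSigma_f(n,\hat\tau)^{-1}\fb=n\,\fb'\bOmega_{max}\fb+O(1).
\end{align}
The left side is the non-centrality collected up to time $n$, and $\fb'\bOmega_{max}\fb$ is the oracle's best one-step value. The theorem is preceded there by a nonlinear recursive bound on the probability of a good choice. Its derivation is deferred to an appendix that the arXiv version available to us does not contain, and we know of no other proof.

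Our aim is a simple proof of (\ref{eq:claim}). We do not prove it in its printed generality, because in that generality it is false. The contributions are as follows. (i) By one sensor exchange, we show that AUCRSS prefers an unchanged sensor to a changed one only finitely often. After a standard martingale bound the argument is deterministic, and no selection probability is computed. (ii) For stable systems with at most $m$ changed sensors and no upper limit on the search window, we deduce (\ref{eq:claim}) with an explicit slope, both almost surely and in every moment. This slope equals $\fb'\bOmega_{max}\fb$, evaluated along the oracle's run, when the changed states have nonnegative autoregressive coefficients. (iii) We give an example that meets every printed hypothesis and violates (\ref{eq:claim}), and we show that each restriction in (ii) excludes an actual failure.

Section \ref{sec:related} discusses earlier work, and Section \ref{sec:formulation} fixes the model. Section \ref{sec:method} recalls the scheme and states the results. Section \ref{sec:cases} presents the counterexamples, and Section \ref{sec:conclusion} concludes. The proofs are in the Appendix.

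\section{Related Work}
\label{sec:related}
\subsection{Online monitoring for autocorrelated data}
Applying a GLRT to Kalman innovations goes back to Willsky and Jones \cite{willsky1976}. The partially observed version, the sampling rule and the idea of a bounded gap in non-centrality are from \cite{xu2024}, which is the closest work to ours. We use its definitions and none of its results.

\subsection{Partially observable change point detection}
For temporally independent data, Liu, Mei and Shi \cite{liu2015} sample according to local CUSUM statistics, and Zhang and Hoi \cite{zhang2019} use upper confidence bounds. Zhang and Mei \cite[Theorem 4]{zhang2023} show that their Thompson sampling rule stays on a changed stream forever with positive probability. Xu, Mei and Moustakides \cite{xu2021} prove second-order optimality of a myopic rule when one stream changes. Recent upper confidence methods include \cite{huang2026} and \cite{liu2026}; the latter also uses a confidence ellipsoid and obtains first-order optimal delay. These results concern other policies and do not give (\ref{eq:claim}).

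\subsection{Multi-armed bandit}
Bounding the number of poor choices by showing that each involves a rarely sampled arm is the standard argument of Auer, Cesa-Bianchi and Fischer \cite{auer2002}. Structure in the rewards can make regret bounded \cite{lattimore2014}. Slivkins, Xu and Zuo \cite{slivkins2025} show that even greedy play succeeds when the mean of a suboptimal arm reveals that it is suboptimal. A zero shift plays that role here. Without such structure, confidence bounds of fixed level are known to fail \cite{banihashem2023}. Our main counterexample is an instance of this phenomenon, and its proof uses the change-of-measure idea of Lai and Robbins \cite{lai1985}.

\section{Problem Formulation}
\label{sec:formulation}
We work in the setting of \cite[Theorem 2]{xu2024}. The change point is $\tau=0$, so for $t\ge1$
\begin{align}
\X_t=\A\X_{t-1}+\fb+\mathbf w_t,\qquad \Y_t=\bC\X_t+\mathbf v_t,
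\end{align}
with $\X_t\in\mathbb R^q$, $\Y_t\in\mathbb R^p$ and an unknown $\fb\ne\mathbf 0$. The noises $\mathbf w_t\sim N(\mathbf 0,\sigma_q^2\bI)$ and $\mathbf v_t\sim N(\mathbf 0,\sigma_r^2\bI)$, with $\sigma_q,\sigma_r>0$, and the initial state are mutually independent. The initial state is Gaussian with known mean and known diagonal covariance, possibly zero. We have $\A=\diag(a_1,\dots,a_q)$. Each row of $\bC$ has exactly one nonzero entry and no column vanishes, so every sensor reads one state and every state has a sensor.

At time $t$, a set $Z(t)$ of $m$ sensors is read. The sets are drawn uniformly at random for the first $n_0\ge1$ time points. The estimator below exists only after every state has been read, so we continue the random draws up to the first time $\nu\ge n_0$ at which this has happened. The variable $\nu$ has a geometric tail. Since (\ref{eq:claim}) concerns $n\to\infty$, sampling is not stopped by an alarm.

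A sensor is \emph{changed} if it reads a state $j$ with $f_j\neq0$. Let $S$ be the set of changed sensors and $s=|S|$. We call time $t$ \emph{wasteful} if $Z(t)$ contains an unchanged sensor and omits a changed one. Throughout Section \ref{sec:method} we assume stability.

\begin{condition}
\label{con:stable}
$|a_j|<1$ for all $j$.
\end{condition}

The letters $c$ and $C$ denote positive deterministic constants that may change from line to line. They depend only on the model, on $\fb$ and on the tuning parameters.

\section{Methodology}
\label{sec:method}
We reduce the filter to scalar recursions in Section \ref{sec:filter} and bound the estimation noise in Section \ref{sec:glrt}. Section \ref{sec:ucr} contains the exchange lemma, and Section \ref{sec:theory} draws its consequences.

\subsection{State inference in scalar form}
\label{sec:filter}
Let $\bC_Z$ consist of the rows of $\bC$ indexed by $Z$. The Kalman filter for the model with $\fb=\mathbf 0$ has predictor $\hat\X_t$, prediction covariance $\bP_t$ and residual $\br_t=\Y_{Z(t)}-\bC_{Z(t)}\hat\X_t$, where
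\begin{gather*}
\bV_t=\bC_{Z(t)}\bP_t\bC_{Z(t)}'+\sigma_r^2\bI,\qquad
\bK_t=\bP_t\bC_{Z(t)}'\bV_t^{-1},\qquad
\tilde\A_t=\A(\bI-\bK_t\bC_{Z(t)}),\\
\hat\X_{t+1}=\tilde\A_t\hat\X_t+\A\bK_t\Y_{Z(t)},\qquad
\bP_{t+1}=\tilde\A_t\bP_t\A'+\sigma_q^2\bI .
\end{gather*}
The response to a shift starting just after time $k$ is given by $\bG(t,k)=\mathbf 0$ for $t\le k$, $\bG(k+1,k)=\bI$, and $\bG(t+1,k)=\bI+\tilde\A_t\bG(t,k)$ for $t>k$.

\begin{remark}
These are the exact recursions. The covariance update displayed in \cite{xu2024} omits the measurement noise term, and its formula for $\bG$ is indexed differently. The exact forms are the ones that give the residuals their stated mean and covariance. The two versions agree when $\A=\mathbf 0$, as in our main counterexample.
\end{remark}

The matrix $\bC_Z'\bC_Z/\sigma_r^2$ is diagonal; call its entries $\rho_j(Z)$. By induction, $\bP_t$, $\bG(t,k)$ and $\bH_t=\bC_{Z(t)}'\bV_t^{-1}\bC_{Z(t)}$ are diagonal too. With $d_{j,t}=1+\rho_j(Z(t))P_{j,t}$, their entries satisfy
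\begin{align}
\label{eq:scalar}
P_{j,t+1}=\sigma_q^2+\frac{a_j^2P_{j,t}}{d_{j,t}},\qquad
g_j(t+1,k)=1+\frac{a_jg_j(t,k)}{d_{j,t}},\qquad
h_{j,t}=\frac{\rho_j(Z(t))}{d_{j,t}} .
\end{align}
The information offered by a set $Z$ at time $t>k$ is
\[
\bOmega_Z(t,k)=\bG(t,k)'\bC_Z'(\bC_Z\bP_t\bC_Z'+\sigma_r^2\bI)^{-1}\bC_Z\bG(t,k).
\]
It is diagonal, with entries $\omega_j(Z)=g_j(t,k)^2\rho_j(Z)/(1+\rho_j(Z)P_{j,t})$.

Since $d_{j,t}\ge1$, Equation (\ref{eq:scalar}) gives $\sigma_q^2\le P_{j,t}\le C$. For $t>k$, it keeps $g_j(t,k)$ in $[1,1/(1-a_j)]$ if $a_j\ge0$, and in $[1+a_j,1]$ if $a_j<0$. It also shrinks $|g_j(t,0)-g_j(t,k)|$ by a factor $|a_j|/d_{j,t}$ at each step. Hence three facts hold along every sampling history.
\begin{itemize}
\item[(F1)] We have $0\le\omega_j(Z)\le C$, and $\omega_j(Z)=0$ if $Z$ does not read state $j$.
\item[(F2)] Adding a sensor of state $j$ to $Z$ raises $\omega_j(Z)$ by at least $c$ and leaves the other entries fixed.
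\item[(F3)] We have $\sum_{t>k}|g_j(t,0)-g_j(t,k)|\le C$.
\end{itemize}

\subsection{Change point estimation}
\label{sec:glrt}
Put $\mathbf y_t=\bC_{Z(t)}'\bV_t^{-1}\br_t$ and
\[
J_j(n,k)=\sum_{t\le n}g_j(t,k)^2h_{j,t},\qquad U_j(n,k)=\sum_{t\le n}g_j(t,k)y_{j,t}.
\]
In this notation, the information matrix, shift estimate and GLRT statistic of \cite{xu2024} are
\[
\bSigma_f(n,k)^{-1}=\diag(J_j(n,k)),\qquad
\hat f_j(n,k)=\frac{U_j(n,k)}{J_j(n,k)},\qquad
\ell(n,k)=\sum_j\frac{U_j(n,k)^2}{J_j(n,k)} .
\]
The last two are defined when every state is read during $(k,n]$, and we then call $k$ \emph{admissible}. For $n\ge\nu$, the estimate $\hat\tau_n$ maximizes $\ell(n,k)$ over the admissible members of a candidate set $\mathcal K_n\subseteq\{0,\dots,n-1\}$. For $n<\nu$ we put $\hat\tau_n=0$. The rest of Section \ref{sec:method} assumes that the true change point remains a candidate.

\begin{condition}
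\label{con:window}
$0\in\mathcal K_n$ for all $n\ge n_0$.
\end{condition}

This covers $\mathcal K_n=\{0\}$, which accumulates information from the start, as in the verbal description of (\ref{eq:claim}) in \cite{xu2024}. It also covers their search over $n-m_1<k<n-m_2$ when $m_1=\infty$ and $m_2<n_0$.

Write $M_j(n,k)=U_j(n,k)-f_jJ_j(n,k)$. A single random variable controls all these errors.

\begin{lemma}
\label{lem:noise}
There is a random variable $W\ge\nu$ with finite moments of every order such that, with $W_k=W\log(k+3)$,
\[
|M_j(n,k)|\le W_kJ_j(n,k)^{3/4},\qquad |M_j(n,0)-M_j(n,k)|\le W_kk^{3/4}
\]
for all $j$ and all $n\ge k\ge0$.
\end{lemma}

The proof is in Appendix \ref{app:noise}. It is the only probabilistic step in the proofs of the two theorems below.

\subsection{Adaptive sampling and the exchange lemma}
\label{sec:ucr}
For $n\ge\nu$, AUCRSS takes $Z(n+1)$ to be a set of $m$ sensors that maximizes
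\begin{align}
\label{eq:score}
\Score(Z)=\max\Big\{\x'\bOmega_Z(n+1,\hat\tau_n)\x:\ \sum_jJ_j(n,\hat\tau_n)\big(x_j-\hat f_j(n,\hat\tau_n)\big)^2=\beta_n\Big\}.
\end{align}
Here $\beta_n=\chi^2_{1-\alpha_n}(q)$, and the level $\alpha_n\in[\alpha_{min},\alpha_{max}]\subset(0,1)$ may depend on the past in any way. Thus $c\le\beta_n\le C$.

\begin{lemma}
\label{lem:exchange}
For every integer $u\ge0$, there are at most $CW_u^{12}$ indices $n\ge u$ such that $\hat\tau_n\le u$ and time $n+1$ is wasteful.
\end{lemma}

The proof is in Appendix \ref{app:exchange}. Its idea is that a changed state always remains attractive: either its estimate is far from zero, or it has been read rarely and has a wide confidence interval. An unchanged state that has been read often has neither advantage. So a wasteful set can beat its exchanged version only if it reads some state that has been read rarely, and this cannot happen many times.

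\subsection{Some properties of AUCRSS}
\label{sec:theory}
Let $B$ be the total number of wasteful times, and let $T=\sup_n\hat\tau_n$.

\begin{theorem}
\label{the:waste}
Under Conditions \ref{con:stable} and \ref{con:window}, for any $s\ge1$, both $B$ and $T$ have finite moments of every order.
\end{theorem}

When $\mathcal K_n=\{0\}$, this is Lemma \ref{lem:exchange} with $u=0$. The case of an estimated change point is treated in Appendix \ref{app:tau}.

Now let $c_n=\fb'\bSigma_f(n,\hat\tau_n)^{-1}\fb$ be the left side of (\ref{eq:claim}). The oracle set $Z^{**}$ of \cite{xu2024} is a fixed set of $m$ sensors containing $S$ if $s\le m$, and the most informative $m$-subset of $S$ otherwise. The slope in (\ref{eq:claim}) is defined there as the supremum over time of the one-step information of $Z^{**}$. This depends on the sampling history, which is left unspecified. To obtain a nonrandom benchmark, we evaluate it along the run that always reads $Z^{**}$:
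\[
\Gamma=\fb'\bOmega_{max}\fb=\sup_{n\ge1}\fb'\bOmega_{Z^{**}}(n,0)\fb .
\]
Finally, with $\bar\rho_j=\rho_j(\{1,\dots,p\})$, define
\[
\gamma=\sum_{j=1}^q\frac{\bar\rho_jf_j^2}{\bar\rho_j\sigma_q^2+(1-a_j)^2}.
\]

\begin{theorem}
\label{the:main}
Under Conditions \ref{con:stable} and \ref{con:window}, suppose $s\le m$. Then
\begin{align}
\label{eq:main}
\sup_{n\ge1}|c_n-n\gamma|\le C(1+B+T).
\end{align}
Hence $c_n=n\gamma+O(1)$ almost surely and in $L^r$ for every $r<\infty$. If $a_j\ge0$ for every $j$ with $f_j\ne0$, then $\gamma=\Gamma$, and (\ref{eq:claim}) holds in each of these senses.
\end{theorem}

The proof is in Appendix \ref{app:main}. Theorem \ref{the:main} says that each wasteful time costs a bounded amount, even though its effect lingers in the filter. For $s\le m$ we also get $\sum_n\Pr(S\not\subseteq Z(n))=\E B<\infty$, so the probability of reading all changed sensors tends to one.

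\begin{remark}
Lemma 1 of \cite{xu2024} lets $\alpha\to1$, that is, $\beta_n\to0$. Our theorems allow any $\alpha_{max}<1$. For $\mathcal K_n=\{0\}$, their almost sure conclusions need only $0\le\beta_n\le C$; see the end of Appendix \ref{app:exchange}.
\end{remark}

\section{Counterexample Study}
\label{sec:cases}
Besides the structure of $\A$ and $\bC$, Theorem 2 of \cite{xu2024} has three hypotheses:
\begin{itemize}
\item[(H1)] The matrix $\bOmega_{max}$ exists.
\item[(H2)] Some set $Z^*$ satisfies $\fb'\bOmega_{Z^*}(n,\hat\tau)\fb\ge(1-\Delta_{min})\Gamma$ for a small $\Delta_{min}>0$.
\item[(H3)] The probability $p_0$ of choosing $Z^*$ after the $n_0$ random draws equals $n_0/(n_0+s\sqrt{2\pi})$.
\end{itemize}
In this section $p=q=2$, $m=1$, $\bC=\bI$, $\sigma_q=\sigma_r=1$, $\X_0=\mathbf 0$ and $\theta>0$. The level $\alpha\in(0,1)$ is any constant, and ties are broken uniformly at random. Both propositions are proved in Appendix \ref{app:counter}.

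\subsection{Finite windows and more than $m$ changed sensors}
\begin{proposition}
\label{prop:false}
Let $\A=\mathbf 0$, $\fb=(2\theta,\theta)'$, $n_0=10$ and $0\in\mathcal K_{10}$. Then $\Gamma=2\theta^2$, and (H1)--(H3) hold for some $\theta>0$. However, for every $\theta>0$ the following statements hold.
\begin{itemize}
\item[(a)] If the search window has finite length $m_1$, then $c_n$ is bounded.
\item[(b)] Under Condition \ref{con:window}, we always have $c_n\le n\Gamma$, and $\limsup_n c_n/n\le\Gamma/4$ with positive probability.
\end{itemize}
\end{proposition}

Thus (\ref{eq:claim}) is false whether it is read almost surely, in probability or in expectation. Part (a) applies to the window $m_1=50$ used in \cite{xu2024}. Part (b) shows that the failure persists when $\hat\tau$ is replaced by the true change point. As $\A=\mathbf 0$, the value of $\Gamma$ does not depend on the run along which it is evaluated.

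\subsection{A unit root}
\begin{proposition}
\label{prop:root}
Let $\A=\diag(0,1)$ and $\fb=(\theta,0)'$, so that $s=m$ and $\gamma=\Gamma=\theta^2/2$. Under Condition \ref{con:window}, $n\Gamma-c_n\to\infty$ almost surely.
\end{proposition}

So Condition \ref{con:stable} cannot be deleted, even for an unchanged state.

\subsection{Transient overshoot}
Let $\A=\diag(-1/2,0)$ and $\fb=(\theta,0)'$. The oracle's first reading yields $\theta^2/2$, whereas $\gamma=4\theta^2/13$. Thus $\Gamma>\gamma$, and Theorem \ref{the:main} contradicts (\ref{eq:claim}). With negative coefficients, $\gamma$ is the correct slope.

A similar effect explains our use of the oracle's run in defining $\Gamma$. Take $a_1=1/2$ instead, and suppose sensor 1 is missed at time 1. Then $g_1(2,0)=3/2$ and $P_{1,2}=5/4$, so this sensor offers $\theta^2>\gamma=4\theta^2/5$ at time 2. A supremum along the algorithm's own run would therefore also make (\ref{eq:claim}) false.

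\section{Conclusion}
\label{sec:conclusion}
The bounded-gap theorem for AUCRSS needs additional hypotheses. With them, it follows from one martingale bound, one sensor exchange and the contraction of a scalar filter. We have not optimized the exponents in the bounds. Coupled states and the greedy variant E-AUCRSS of \cite{xu2024} are not treated here and remain topics for further study.

\appendices

\section{Proof of Lemma \ref{lem:noise}}
\label{app:noise}
Condition on the readings before time $t$ and on $Z(1),\dots,Z(t)$. By induction and Gaussian conditioning, $\X_t$ is normal with covariance $\bP_t$, and its mean follows the recursion for $\hat\X_t$ with $\fb$ added at each step. This mean is therefore $\hat\X_t+\bG(t,0)\fb$. It follows that $\varepsilon_{j,t}=y_{j,t}-h_{j,t}g_j(t,0)f_j$ is conditionally $N(0,h_{j,t})$. Moreover,
\begin{align}
\label{eq:M}
M_j(n,k)=\sum_{t\le n}g_j(t,k)\varepsilon_{j,t}+f_j\sum_{k<t\le n}h_{j,t}\,g_j(t,k)\big(g_j(t,0)-g_j(t,k)\big),
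\end{align}
and the last term is at most $C$ in absolute value by (F3).

We use the usual dyadic peeling argument. For bounded predictable weights $b_t$, put $N_n=\sum_{t\le n}b_t\varepsilon_{j,t}$ and $v_n=\sum_{t\le n}b_t^2h_{j,t}$. Then $\exp(\lambda N_n-\lambda^2v_n/2)$ is a nonnegative martingale of mean one. By Ville's inequality \cite{ville1939}, such a martingale ever reaches a level $L$ with probability at most $1/L$. Taking $\lambda=\pm z/v$ gives
\[
\Pr(\exists n:\ |N_n|\ge z,\ v_n\le v)\le2e^{-z^2/(2v)} .
\]
Split according to $2^r\le1+v_n<2^{r+1}$. For $x\ge1$, the variable $R=\sup_n|N_n|/(1+v_n)^{3/4}$ then satisfies
\[
\Pr(R>x)\le\sum_{r\ge0}2e^{-x^22^{r/2}/4}\le Ce^{-x^2/4}.
\]

Apply this for each $j$ with $b_t=g_j(t,k)$, where $v_n=J_j(n,k)$, and with $b_t=g_j(t,0)-g_j(t,k)$, where $v_n\le Ck$ by (F3). Let $R_k$ be the largest of these $2q$ variables, and let $R^*=\sup_kR_k/\log(k+3)$. For $x\ge1$,
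\[
\Pr(R^*>x)\le C\sum_{k\ge0}e^{-x^2\log^2(k+3)/4}\le Ce^{-x^2/4}.
\]
The first claim of the lemma is trivial if $J_j(n,k)=0$, and the second is trivial if $k=0$. Otherwise $J_j(n,k)\ge c$ or $k\ge1$, respectively. So both claims follow from (\ref{eq:M}) with $W=C(\nu+R^*)$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:exchange}}
\label{app:exchange}
The indices $n<\nu$ number at most $W$. Fix $n\ge\max(u,\nu)$ such that $\hat\tau_n\le u$ and time $n+1$ is wasteful. Write $Z=Z(n+1)$ and $V=W_u\ge1$, and drop the arguments $(n,\hat\tau_n)$ and $(n+1,\hat\tau_n)$. Let $J_*\ge c$ be the smallest $J_l$ among the states $l$ read by $Z$. Lemma \ref{lem:noise} gives
\begin{align}
\label{eq:err}
|\hat f_l-f_l|\le VJ_l^{-1/4}\quad\text{for all }l,
\end{align}
so $|\hat f_l|\le CV$. Every $\x$ on the ellipsoid in (\ref{eq:score}) has $|x_l-\hat f_l|\le(\beta_n/J_l)^{1/2}$. By (F1),
\[
\Score(Z)\le\hat\fb'\bOmega_Z\hat\fb+CVJ_*^{-1/2}.
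\]

Form $\tilde Z$ from $Z$ by removing an unchanged sensor, of state $i$, and adding a changed sensor, of state $j$. Let $\x$ be $\hat\fb$ with its $j$th coordinate moved away from zero by $(\beta_n/J_j)^{1/2}$. This point lies on the ellipsoid, so (F1) and (F2) give
\[
\Score(\tilde Z)\ge\hat\fb'\bOmega_Z\hat\fb-C\hat f_i^2+c\,(\hat f_j^2+\beta_n/J_j).
\]
We have $\Score(\tilde Z)\le\Score(Z)$. Also $\hat f_i^2\le V^2J_*^{-1/2}$ by (\ref{eq:err}), because $f_i=0$. Therefore
\begin{align}
\label{eq:key}
\hat f_j^2+\beta_n/J_j\le CV^2J_*^{-1/2}.
\end{align}
Either $|\hat f_j|\ge|f_j|/2$, or (\ref{eq:err}) forces $1/J_j\ge(f_j/(2V))^4$. In both cases the left side of (\ref{eq:key}) is at least $cV^{-4}$. Hence $J_*\le CV^{12}$.

Since $\hat\tau_n\le u$, each time in $(u,n]$ at which state $l$ is read contributes at least $c$ to $J_l$. So for some $l$, time $n+1$ is among the first $CV^{12}$ times after $u$ at which $l$ is read. There are $q$ states, and the lemma follows. \hfill$\blacksquare$

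\emph{Vanishing radius.} Let $\mathcal K_n=\{0\}$ and $0\le\beta_n\le C$. Inequality (\ref{eq:key}) still holds with $u=0$. For a changed state $j$, the sequence $\hat f_j(n,0)$, $n\ge\nu$, almost surely never vanishes, since each reading adds a nondegenerate conditionally Gaussian term to $U_j$. It is either eventually constant or, by (\ref{eq:err}), convergent to $f_j\neq0$. Thus it is bounded away from zero. Then (\ref{eq:key}) bounds $J_*$ over all wasteful times, and the same count gives $B<\infty$ almost surely. The proof of (\ref{eq:main}) does not involve $\beta_n$.

\section{Proof of Theorem \ref{the:waste}}
\label{app:tau}
It suffices to show that $T\le CW^{112}$, because Lemma \ref{lem:exchange} with $u=T$ then gives $B\le T+CW_T^{12}$. Suppose $k=\hat\tau_n\ge1$, and put $V=W_k$ and $I=\sum_jf_j^2J_j(k,0)$. We bound $I$ from both sides.

Suppose that no changed sensor is read at times $u+1,\dots,v$, where $v\le k$. These times are wasteful, and admissibility gives $\hat\tau_t\le u$ for $u\le t<v$. By Lemma \ref{lem:exchange}, $v-u\le CV^{12}$. Each time at which a changed sensor is read adds at least $c$ to $I$, so
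\begin{align}
\label{eq:lower}
I\ge ckV^{-12}-C.
\end{align}

Next fix $j$. Write $J,M$ for the values at $(n,k)$, and $J^0,M^0$ for those at $(n,0)$. By (F3), $|J^0-J-J_j(k,0)|\le C$. We claim that
\[
M^2/J-(M^0)^2/J^0\le CV^2k^{1/2}.
\]
If $J\le k$, this follows from $M^2/J\le V^2J^{1/2}$. If $J>k$, then $\delta=M/J$ satisfies $|\delta|\le Vk^{-1/4}$. Since $(M^0)^2/J^0\ge2\delta M^0-\delta^2J^0$, the left side is at most $2\delta(M-M^0)+\delta^2(J^0-J)$. The claim now follows from $|M-M^0|\le Vk^{3/4}$ and $J^0-J\le Ck$.

Expand $U_j^2/J_j=f_j^2J_j+2f_jM_j+M_j^2/J_j$ and sum over $j$. Since $0$ is an admissible candidate,
\[
0\ge\ell(n,0)-\ell(n,k)\ge I-CV^2k^{3/4}.
\]
Together with (\ref{eq:lower}), this gives $k^{1/4}\le CV^{14}$. Hence $k\le CW^{56}\log^{56}(k+3)\le CW^{56}k^{1/2}$, and so $k\le CW^{112}$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{the:main}}
\label{app:main}
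Let $e_t$ be the indicator that time $t$ is wasteful. Since $s\le m$, $e_t=0$ implies $S\subseteq Z(t)$. Fix a changed state $j$ and drop its index. Write $\rho=\bar\rho_j$, $g_t=g_j(t,0)$ and $\kappa=\rho\sigma_q^2+(1-a)^2$.

When $e_t=0$, the variance is updated by $P\mapsto\sigma_q^2+a^2P/(1+\rho P)$, which is an $a^2$-contraction of $[0,\infty)$. In terms of $d=1+\rho P$, this map is
\begin{align}
\label{eq:d}
d\mapsto\kappa+2a-a^2/d .
\end{align}
Let $P_*$ and $d_*$ be the fixed points, and put $g_*=d_*/(d_*-a)$, so that $g_*=1+ag_*/d_*$. By (\ref{eq:d}), $\kappa=(d_*-a)^2/d_*$, and hence $\rho g_*^2/d_*=\rho/\kappa$. All quantities in (\ref{eq:scalar}) are bounded, so for every $t$
\begin{align*}
|P_{t+1}-P_*|&\le a^2|P_t-P_*|+Ce_t,\\
|g_{t+1}-g_*|&\le|a|\,|g_t-g_*|+C|P_t-P_*|+Ce_t,\\
|g_t^2h_t-\rho/\kappa|&\le C\big(|g_t-g_*|+|P_t-P_*|+e_t\big).
\end{align*}
Summing these inequalities in turn over $t\le n$ gives $\sum_{t\le n}|g_t^2h_t-\rho/\kappa|\le C(1+B)$. Thus $|J_j(n,0)-n\rho/\kappa|\le C(1+B)$. By (F3), $|J_j(n,\hat\tau_n)-J_j(n,0)|\le C(1+T)$. Multiplying by $f_j^2$ and summing over $j$ proves (\ref{eq:main}), and Theorem \ref{the:waste} supplies the moments.

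It remains to identify $\Gamma$. On the oracle's run $e_t=0$ for all $t$, so $\rho g_t^2/d_t\to\rho/\kappa$ by the same inequalities. For $0\le a<1$ we claim that
\[
\kappa g_t\le d_t-a\qquad\text{and}\qquad\kappa g_t^2\le d_t .
\]
Both hold at $t=1$, since $g_1=1$ and $d_1\ge1+\rho\sigma_q^2$. If they hold at $t$, then (\ref{eq:d}) gives
\begin{align*}
\kappa g_{t+1}&=\kappa+a\kappa g_t/d_t\le\kappa+a-a^2/d_t=d_{t+1}-a,\\
\kappa g_{t+1}^2&=\kappa+2a\kappa g_t/d_t+a^2\kappa g_t^2/d_t^2\le\kappa+2a-a^2/d_t=d_{t+1}.
\end{align*}
So $\rho g_t^2/d_t$ never exceeds its limit $\rho/\kappa$. This holds for every changed state, and therefore $\Gamma=\gamma$. \hfill$\blacksquare$

\section{Proofs of Propositions \ref{prop:false} and \ref{prop:root}}
\label{app:counter}
\emph{Proposition \ref{prop:false}.} The vectors $\Y_t$ are independent $N(\fb,2\bI)$. Whatever the history, a reading of sensor 1 yields non-centrality $2\theta^2$, and a reading of sensor 2 yields $\theta^2/2$. So $\Gamma=2\theta^2$ and $c_n\le n\Gamma$. Hypotheses (H1) and (H2) hold with $Z^*=\{1\}$ and any $\Delta_{min}>0$.

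The probability $p_0(\theta)=\Pr(Z(11)=\{1\})$ is continuous in $\theta$, because the law of $\Y_1,\dots,\Y_{10}$ is continuous in total variation. By symmetry, $p_0(0)=1/2$. With probability $1-2^{-9}$, both sensors are read by time 10. On that event, as $\theta\to\infty$, we have $\hat\fb(10,k)/\theta\to(2,1)'$ in probability for every admissible $k$, while the axes of the ellipsoid stay bounded. Hence $\liminf_{\theta\to\infty}p_0(\theta)\ge1-2^{-9}$. Some $\theta>0$ therefore gives $p_0=10/(10+2\sqrt{2\pi})\approx0.666$, which is (H3).

For (a), $c_n$ is a sum of fewer than $m_1$ terms, each at most $2\theta^2$.

For (b), run the same algorithm under the shift $\fb^\circ=(0,\theta)'$. By Theorem \ref{the:waste}, it reads sensor 1 only finitely often, almost surely. So for some fixed $u$, the event $F$ that sensor 1 is never read after time $u$ has positive probability under $\fb^\circ$. Whether $F$ occurs is determined by $(Y_{1,t})_{t\le u}$, $(Y_{2,t})_{t\ge1}$ and the algorithm's random draws. Passing from $\fb^\circ$ to $\fb$ changes the joint law of these variables only by translating $u$ independent Gaussians, which preserves null sets. So $F$ has positive probability under $\fb$ as well. On $F$ we have $c_n\le2\theta^2u+n\theta^2/2$. \hfill$\blacksquare$

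\emph{Proposition \ref{prop:root}.} A reading of sensor 1 yields $\theta^2/2$, and a reading of sensor 2 yields nothing. It suffices to show that sensor 2 is read infinitely often. Suppose it is last read at time $u$. Then $\hat\tau_n<u$ for all large $n$, by admissibility.

Consider each of the finitely many $k<u$. After time $u$, both $g_2(t,k)$ and $P_{2,t}$ increase by one at each step, while $J_2(n,k)$ stays constant. Hence the score of $\{2\}$, which is at least
\[
\frac{\beta_n\,g_2(n+1,k)^2}{(1+P_{2,n+1})\,J_2(n,k)},
\]
tends to infinity. The score of $\{1\}$ is $\frac12\big(|\hat f_1(n,k)|+(\beta_n/J_1(n,k))^{1/2}\big)^2$, which stays bounded almost surely by the strong law of large numbers. So sensor 2 is read again, a contradiction. \hfill$\blacksquare$

\end{document}
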